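# Reconstruction of a noisy expanding circle map from its observation grid alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression estimates of the evolution function of a noisy dynamical system use the sorted observations as a design. We ask what this grid reveals by itself, once the time order is lost. We consider a stationary orbit of length $N$ of a $C^s$ expanding circle map, with $s\ge2$ an integer, observed with Gaussian noise of known standard deviation $\sigma=N^{-a}$. Uniformly consistent reconstruction from the grid is possible if $a>1/(2s-1)$ and impossible if $a<1/(2s-1)$. In the first case, for $s\geq4$, the minimax risk in the uniform norm is

$$N^{-s}+(\sigma^2/N)^{s/(2s+1)}+\sigma^{3s/(2s+1)}+N\sigma^{2s},$$

up to a factor $N^{o(1)}$. For $s=2,3$, we prove the same formula except where the last term dominates, and there we prove it as an upper bound. Thus, as the record gets longer, the worst-case error first falls as fast as with ordered data, then stalls, and finally returns to order one.

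**Keywords:** dynamical systems, chaos, measurement noise, nonequispaced design, unordered data, minimax estimate.

## 1 Introduction

Garcin and Guégan (2015) adapted wavelet shrinkage to the estimation of the evolution function of a chaotic system [8]. Their method starts by sorting the observed states, and their results are conditional on the resulting grid. That grid is itself produced by the unknown dynamics. We ask how much of the dynamics it contains.

We use the measurement-noise model from which [8] starts:

$$x_{t+1}=z(x_t),\qquad u_t=x_t+\varepsilon_t,\qquad 1\le t\le N.\tag{1}$$

The observation grid is the unordered set $I_N=\{u_1,\dots,u_N\}$. A regression method attaches to each $u_t$ its successor $u_{t+1}$. The successors are again points of the grid, so all that they add is a permutation. Can $z$ be reconstructed without this permutation?

The histogram of the grid estimates the invariant density, which does not determine $z$. For instance, all the maps $x\mapsto2x+\beta \bmod 1$ preserve Lebesgue measure. However, $z$ sends the points of a finite orbit onto themselves, with one exception. The *sampling fluctuations* of the histogram are therefore almost invariant too, and they can identify the map.

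Several lines of work are close to this question.

- ▷ Classical work on estimating a chaotic map or denoising its orbit uses the time order [3, 8, 13].
- ▷ Methods based on invariant densities restore uniqueness with more data, such as a sequence of densities [15] or delay coordinates [4]. Algorithms for data without time labels fit an approximate likelihood or a distribution [10, 19].
- ▷ In shuffled monotone regression, one observes inputs and outputs as two separate clouds, whose distributions identify the function. Rates are known for fixed noise [16] and for vanishing noise [6]. Here there is a single cloud, and its distribution does not identify the function.
- ▷ The information carried by the joint fluctuations of two unpaired samples is the subject of the broken sample problem [1, 5]. Permutation mixtures are compared with independent samples in [9]. These are the closest precedents for the mechanism that we use.

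To our knowledge, minimax rates for a chaotic map observed through one unordered noisy orbit were not known. We obtain them for expanding circle maps. The risk turns out not to be monotone in $N$. This is possible because a shorter stretch of orbit cannot simply be extracted from an unordered record.

Section 2 recalls standard results, Section 3 states the theorems, and Section 4 gives an example. The proofs are in the appendices.

## 2 Standard results

Let $\mathbb T=\mathbb R/\mathbb Z$. Differences of points of $\mathbb T$ are taken in $[-1/2,1/2)$. Fix an integer $s\ge2$ and numbers $1<\lambda<2<K$. Let $\mathcal Z$ be the class of $C^s$ maps $z:\mathbb T\to\mathbb T$ such that

$$z'\ge\lambda,\qquad \|z^{(k)}\|_\infty\le K\quad(1\le k\le s).$$

The following three facts are classical, with constants depending only on $(s,\lambda,K)$ [2, 12, 14].

- ▷ Each $z\in\mathcal Z$ has a unique invariant probability density $\rho$. It satisfies $c\le\rho\le C$ and $\|\rho\|_{C^{s-1}}\le C$.
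- ▷ For every $k$, the inverse branches $\psi$ of $z^k$ on $[0,1)$ satisfy $\sum_\psi\sup\psi'\le C$ (bounded distortion).
- ▷ There is $\vartheta<1$ such that, along a stationary orbit,
$$\Big|\mathbb E[f(x_t)\mid x_{t+k}]-\int f\rho\Big|\le C\vartheta^k\operatorname{var}(f),\tag{2}$$
where $\operatorname{var}$ denotes total variation. The usual version with a Lipschitz constant implies this one: sandwich indicators of intervals between Lipschitz functions, then take mixtures.

We also use two standard inequalities.

- ▷ **Freedman's inequality** [7]. If a martingale $M$ starts at zero, has increments bounded by $B$, and has total conditional variance at most $V$, then $\mathbb P(|M|\ge x)\le2\exp(-x^2/(2V+2Bx))$.
- ▷ **Le Cam's bound** [18]. Suppose that two priors have supports at distance at least $d$, and that the resulting laws of the data are at total variation distance $\tau$. Then the minimax risk is at least $d(1-\tau)/2$.

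## 3 Main results

We work in model (1), under the following assumptions.

**(A1)** *The map $z$ belongs to $\mathcal Z$, and $s,\lambda,K$ are known.*

**(A2)** *The initial state $x_1$ has the invariant density $\rho$.*

**(A3)** *The $\varepsilon_t$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $x_1$. The level $\sigma$ is known, and $u_t$ is read modulo 1.*

Neither $\rho$ nor the degree of $z$ is assumed known. We study

$$R_N=\inf_{\hat z}\sup_{z\in\mathcal Z}\mathbb E\|\hat z-z\|_\infty,$$

where $\hat z$ depends on $I_N$ only. When $\hat z$ may use the ordered sequence, we write $R_N^{\rm ord}$. Clearly $R_N^{\rm ord}\le R_N$.

### 3.1 An estimator built on all the pairs

We cannot tell which pairs of grid points are consecutive. We therefore sum over all pairs, using a kernel that is constant or linear on the true pairs. As with a wavelet, its side lobes give it vanishing moments, and these cancel the false pairs.

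Put $L=\log N$ and

$$\eta=\max(\sigma,N^{-s}),\quad h=L^9\big(\eta^2\max(\eta,N^{-1})\big)^{1/(2s+1)},\quad \ell_1=L^{9s+1}\eta,\quad\ell_2=L\ell_1.$$

Let $T_0$ be the trapezoid equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Let $T_1(v)=vT_0(v)$. With $r=3s$, define

$$G_i(v)=\binom{2r}{r}^{-1}\sum_{|j|\le r}(-1)^j\binom{2r}{r+j}T_i(v-4j),\qquad i=0,1.$$

Fix a smooth function $0\le W\le1$, supported in $[-1,1]$, with $W(0)=1$. To estimate $z(\xi)$, set $w_k(u)=\big(\frac{u-\xi}h\big)^kW\big(\frac{u-\xi}h\big)$ and

$$U_{i,k}(P,\ell)=\sum_{t\ne t'}w_k(u_t)\,G_i\Big(\frac{u_{t'}-P(u_t)}{\ell}\Big).$$

This statistic depends only on $I_N$. The candidate $P$ ranges over a finite set $\mathcal P$ of polynomials in $u-\xi$ of degree less than $s$. We require $P'(\xi)\ge\lambda$. We also require $P(\xi)$, $P'(\xi)-\lambda$ and the higher derivatives at $\xi$ to be multiples of $N^{-s}$ in $[-K,K]$.

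- ▷ **Selection.** Accept $P$ if $U_{0,0}(P,\ell_1)\ge\frac12\sum_tw_0(u_t)$. Let $\tilde P$ be an accepted polynomial with the smallest slope at $\xi$. This rule separates $z$ from its iterates.
- ▷ **Correction.** For $0\le k,l<s$, put $Y_k=\ell_2U_{1,k}(\tilde P,\ell_2)$ and $\Gamma_{kl}=\sum_tw_{k+l}(u_t)$. Set $\hat z(\xi)=\tilde P(\xi)+(\Gamma^{-1}Y)_0$.

If either step is undefined, set $\hat z(\xi)=0$. We do this at the multiples of $N^{-s}$ and extend $\hat z$ by the nearest value.

**Theorem 1.** *Assume (A1), (A2), (A3). There is a constant $C$ such that, for all large $N$ and all $\sigma\le N^{-1/(2s-1)}L^{-9s-2}$,*

$$\sup_{z\in\mathcal Z}\mathbb E\|\hat z-z\|_\infty\le L^C\Big[N^{-s}+\Big(\frac{\sigma^2}N\Big)^{\frac s{2s+1}}+\sigma^{\frac{3s}{2s+1}}+N\sigma^{2s}\Big].$$

The noise may be far larger than the typical step $1/N$ of the grid. The estimator never has to identify the successor of a given point.

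### 3.2 Loss of the dynamics in a long record

The exponent in the condition of Theorem 1 cannot be improved.

**Theorem 2.** *Assume (A2), (A3), and $\sigma\ge N^{-a}$ for a fixed $0<a<1/(2s-1)$. Let $z_0,z_1\in\mathcal Z$ preserve Lebesgue measure. There are $c>0$ and random diffeomorphisms $\phi_0,\phi_1$, with $\|\phi_i-\mathrm{id}\|_{C^s}\le N^{-c}$, for which the laws of $I_N$ under $\phi_0z_0\phi_0^{-1}$ and $\phi_1z_1\phi_1^{-1}$, averaged over the $\phi_i$, are at total variation distance $o(1)$. In particular,*

$$\liminf_{N\to\infty}R_N\ge1/4.$$

Taking $z_0(x)=2x$ and $z_1(x)=3x$, with $K>3$, shows that even the topological entropy cannot be estimated uniformly. The proof hides, in the invariant density of each system, the fluctuations of an orbit of the other system.

### 3.3 Minimax rates

Let $a_*=\dfrac{2s+1}{s(4s-1)}$, which is larger than $1/(2s-1)$.

**Theorem 3.** *Assume (A1), (A2), (A3).*

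*(i) For $\sigma\le1$ and large $N$, $R_N^{\rm ord}\ge c\big[N^{-s}+(\sigma^2/N)^{s/(2s+1)}\big]$.*

*(ii) If $\sigma=N^{-a}$ with $0<a<1$, then $R_N\ge N^{-o(1)}\sigma^{3s/(2s+1)}$.*

*(iii) If $s\ge4$ and $\sigma=N^{-a}$ with $1/(2s-1)<a\le a_*$, then $R_N\ge N^{1-o(1)}\sigma^{2s}$.*

Comparing the exponents in Theorems 1, 2 and 3 gives the main conclusion.

**Theorem 4.** *Assume (A1), (A2), (A3), with $\sigma=N^{-a}$, $a>0$ and $a\ne1/(2s-1)$. If $s\ge4$, then $R_N=N^{-e(a)+o(1)}$, where*

$$e(a)=\begin{cases}s&\text{if } a\ge s,\\ (2a+1)s/(2s+1)&\text{if }1\le a\le s,\\ 3as/(2s+1)&\text{if }a_*\le a\le1,\\ 2as-1&\text{if }1/(2s-1)<a\le a_*,\\ 0&\text{if }a<1/(2s-1).\end{cases}$$

*For $s=2,3$, the same holds outside the interval $1/(2s-1)<a<a_*$. On that interval, $R_N\le N^{-e(a)+o(1)}$.*

For $a\ge1$, the risks $R_N$ and $R_N^{\rm ord}$ agree up to logarithms: the grid alone does as well as any regression method. For $a<1/(2s-1)$, they separate completely. Indeed, $R_N^{\rm ord}\to0$ by Theorem 1 applied to the first $\lceil1/\sigma\rceil$ observations.

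## 4 Example

Take $z(x)=2x+\beta$ and $c_k=\sum_te^{2\pi ikx_t}$, with $k\ne0$. Whatever $\beta$ is, $\mathbb Ec_k=0$ and $\mathbb E|c_k|^2=N$. Yet shifting the time index gives

$$|c_k-e^{2\pi ik\beta}c_{2k}|\le2.$$

So $\beta$ appears in the relative phases of the fluctuations.

This suggests a heuristic reading of Theorem 4. About $1/\sigma$ frequencies survive the noise, so the grid is worth about $\min(N,1/\sigma)$ ordered pairs. Moreover, an unknown $C^{s-1}$ density can contribute $Nk^{1/2-s}$ to each coefficient of a dyadic band around $k$. At $k=1/\sigma$, this covers the fluctuations $\sqrt N$ when $N\sigma^{2s-1}\ge1$.

| Record length $N=\sigma^{-b}$ | Minimax risk, up to $N^{o(1)}$ |
|---|---|
| $0<b\le1/4$ | $N^{-4}$ |
| $1/4\le b\le1$ | $(\sigma^2/N)^{4/9}$ |
| $1\le b\le20/3$ | $\sigma^{4/3}$ |
| $20/3\le b<7$ | $N\sigma^8$ |
| $b>7$ | $1$ |

Table 1: Theorem 4 for $s=4$. At $b=7$, the risk jumps from order $\sigma$ to order one.

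## 5 Conclusion

For expanding circle maps, the observation grid determines the evolution function when $N$ is polynomially smaller than $\sigma^{-(2s-1)}$. In the worst case, it fails to do so when $N$ is polynomially larger. This is a minimax statement, and the unfavourable maps depend on $N$ and $\sigma$.

We have not settled the critical value $a=1/(2s-1)$, or the exact exponent on $(1/(2s-1),a_*)$ when $s=2,3$. Maps with a critical point, such as the logistic map of [8], are outside our assumptions.

## A Lemmas

Throughout, $N$ is large, and constants do not depend on $N$ or $z$. We write $X\preceq Y$ for $|X|\le CL^CY$. An event holds *with high probability* (w.h.p.) if it has probability at least $1-N^{-A}$, where $A$ can be made arbitrarily large at the expense of the constants. We may thus intersect polynomially many such events.

The density of $u_t$ is denoted by $p$. It obeys the same bounds as $\rho$. Let $\mathcal F_t$ be the $\sigma$-field generated by $x_t,\varepsilon_t,\varepsilon_{t+1},\dots$, which decreases with $t$.

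**Lemma 1.** *For each $A$, there is an integer $2\le m\le CL$ with the following property. Let $f_t(x,e,e')$, $t\le N$, be random functions, with $f_t$ measurable with respect to $\mathcal F_{t+m}$. Suppose that each $f_t(\cdot,e,e')$ is bounded by $B$, has variation at most $BN^A$, and vanishes outside a set of measure $v$, where $B$ and $v$ are deterministic. Let $\bar f_t$ be the integral of $f_t$ against the law of $(x_1,\varepsilon_1,\varepsilon_2)$. Then, with probability at least $1-N^{-A}$,*

$$\Big|\sum_t\big(f_t(x_t,\varepsilon_t,\varepsilon_{t+1})-\bar f_t\big)\Big|\le CL^2B\,(\sqrt{Nv}+1).$$

*Proof.* Choose $m$ with $C\vartheta^mN^A\le1/N$, and apply (2) to $f_t$ and $f_t^2$. Given $\mathcal F_{t+m}$, the variable $f_t(x_t,\varepsilon_t,\varepsilon_{t+1})$ has mean within $B/N$ of $\bar f_t$ and second moment at most $CB^2(v+1/N)$.

Along a residue class modulo $m$, read backwards, the conditionally centred variables are martingale differences. Freedman's inequality bounds their sum by $CB(\sqrt{(Nv+1)L}+L)$. Add the $m$ classes. □

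Apply Lemma 1 to the arcs whose endpoints are multiples of $1/N$. It follows that, w.h.p., every arc $E$ satisfies

$$\Big|\#\{t:x_t\in E\}-N\int_E\rho\Big|\le CL^2(\sqrt{N|E|}+1).\tag{3}$$

The same holds for $u_t$ and $p$.

For the next two lemmas, take $\sigma=N^{-a}$ and $\ell=1/\lceil N^{a+\nu}\rceil$, where $\nu>0$ and $a+\nu<1/3$. Fix an integer $r\ge2/\nu$. We use the following notation.

- ▷ $\mathbf n=(n/N)_{1\le n\le N}$, and the *blocks* are the sets $\{n:(j-1)\ell<n/N\le j\ell\}$.
- ▷ $\Pi$ is the orthogonal projection of $\mathbb R^N$ onto the vectors that are polynomial of degree less than $r$ on each block. Its entries are $O(1/(N\ell))$ and its rows sum to 1.
- ▷ $\operatorname{osc}(b)$ is the largest $|b_n-b_{n'}|$ over indices at cyclic distance at most $3N\ell$. Thus $\|b-\Pi b\|_\infty\le C\operatorname{osc}(b)$.

Fix any event concerning the grid. For $x\in\mathbb R^N$, let $F(x)$ be its probability when the hidden states are $x_1,\dots,x_N$. The function $F$ is symmetric. It is a Gaussian convolution of an indicator, so in Euclidean operator norm

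$$\|D^kF\|\le C_k\sigma^{-k}.\tag{4}$$

All the estimates below are uniform in the event.

**Lemma 2.** *If $\|b\|_\infty\preceq N^{-1/2}$, then $F(\mathbf n+b)-F(\mathbf n+\Pi b)\preceq\operatorname{osc}(b)/(\sigma\ell)$.*

*Proof.* Let $x$ lie on the segment joining the two arguments. Put $D=\|x-\mathbf n\|_\infty\preceq N^{-1/2}$ and $\tau=\ell^r\sigma^{-r-1}\le1/N$.

We first show that, on each block $\mathcal B$, some polynomial $\pi$ of degree less than $r$ satisfies

$$|\partial_nF(x)-\pi(x_n)|\le C\tau\qquad(n\in\mathcal B).\tag{5}$$

Take $r+1$ indices of the block and freeze the other coordinates. Expand $F$ to degree $r$ at the point where these $r+1$ coordinates all equal the centre of the block. The Taylor polynomial is symmetric, so it is a polynomial in the first $r$ power sums. Its partial derivatives are therefore the values, at the $x_n$, of one polynomial of degree less than $r$. By (4), this proves (5) for these $r+1$ indices.

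Now fix $r$ indices whose positions are $c\ell$-separated, and let $\pi$ interpolate $\partial_nF(x)$ at them. Add any other index of the block and apply the preceding argument. The resulting polynomial is within $C\tau$ of $\pi$ at the $r$ nodes, hence throughout the block. This proves (5).

Let $\|\pi\|$ be the supremum of $|\pi|$ on the block's interval enlarged by $\ell$. Then $|\pi(x_n)-\pi(n/N)|\le C\|\pi\|D/\ell$. Since $D/\ell\to0$ and $|\mathcal B|\to\infty$, equivalence of norms on polynomials gives $|\mathcal B|\,\|\pi\|\le C\sum_{\mathcal B}|\pi(x_n)|$.

For $d=b-\Pi b$, we have $\sum_{\mathcal B}\pi(n/N)d_n=0$. Summing over the blocks yields

$$|DF(x)d|\le C\|d\|_\infty\Big(N\tau+\frac D\ell\sum_n|\partial_nF(x)|\Big).$$

The last sum is at most $C\sqrt N/\sigma$ by (4). Integrate along the segment. □

**Lemma 3.** *For $b\in\mathbb R^N$, there is a smooth 1-periodic function $g=g[b]$, linear in $b$, such that*

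$$\Pi\, g(\mathbf n)=\Pi b,\qquad\|g\|_\infty\le C\|b\|_\infty,\qquad\|g^{(k)}\|_\infty\le C\ell^{-k}\operatorname{osc}(b)\quad(1\le k\le s).$$

*Proof.* Pick one value of $b$ in each block and join these values by a smooth periodic partition of unity at scale $\ell$. The resulting function obeys the stated bounds, and at $n/N$ it differs from $b_n$ by at most $\operatorname{osc}(b)$.

On each block, add a rescaled copy of $W$ multiplied by a polynomial of degree less than $r$, chosen to match the $r$ discrete moments of $b$. After rescaling, the matrix of this linear system converges to a positive definite Gram matrix. The coefficients are therefore $O(\operatorname{osc}(b))$. □

## B Proof of Theorem 1

Fix $\xi$. Let $J=[\xi-h,\xi+h]$, and let $2J$ be the concentric interval of double length. For $\ell\in\{\ell_1,\ell_2\}$, the choice of parameters gives

$$N\ell_2^{2s-1}\le1,\qquad \ell/h\le\ell^{1/3},\qquad Nh\ge L^9,\qquad \max(h^s,\sigma L)\le\ell_1/L.$$

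Also $h\to0$, and w.h.p. all $|\varepsilon_t|\le\sigma L$.

**Cancellation of the false pairs.** Write $H(u,v)=w_k(u)G_i((v-P(u))/\ell)$. We claim that, w.h.p., for every $P\in\mathcal P$ with $P'(\xi)\le z'(\xi)$,

$$\Big|\sum_{t\ne t'}H(u_t,u_{t'})-\sum_{t<N}H(u_t,u_{t+1})\Big|\le C\mathcal E(\ell),\tag{6}$$

where

$$\mathcal E(\ell)=N^2h\ell^{2s-1}+L^4\big(N\sqrt{h\ell}+\sqrt{Nh}\big).$$

Define $H_1(u)=\int H(u,v)p(v)\,dv$, $H_2(v)=\int H(u,v)p(u)\,du$ and $H_0=\int H_1p$. Let $\Delta f(y)=f(y+2\ell)-f(y-2\ell)$. Then $G_i(\cdot/\ell)$ is a constant multiple of $\Delta^{2r}T_i(\cdot/\ell)$, and $|\Delta^rp|\le C\ell^{s-1}$.

The substitution $y=P(u)$ turns $w_kp\,du$ into $q\,dy$, where

$$q=\big((w_k/P')\circ P^{-1}\big)\cdot\big(p\circ P^{-1}\big).$$

The $j$-th derivative of the first factor is $O(h^{-j})$. The second factor is bounded in $C^{s-1}$. Replacing it by its Taylor polynomial of degree $s-2$ at the point of evaluation gives

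$$|\Delta^rq|\le C\big(\ell^{s-1}+(\ell/h)^r\big)\le C\ell^{s-1}.$$

We move the differences onto $p$ and $q$, putting $r$ on each in the case of $H_0$. This gives

$$|H_1|+|H_2|\le C\ell^s,\qquad|H_0|\le Ch\ell^{2s-1}.\tag{7}$$

Both $H_1$ and $H_2$ are supported in arcs of length $Ch$.

*Distant pairs.* Take $m$ from Lemma 1 and set $f_t(u)=\sum_{t'\ge t+m}H(u,u_{t'})$. For fixed $u$, Lemma 1, (7) and the inequality $N\ell^s\le\sqrt{N\ell}$ give

$$|f_t(u)|\le B:=CL^2(\sqrt{N\ell}+1).$$

This holds w.h.p. for all $t$ and $u$, since $f_t$ is $CN/\ell$-Lipschitz.

The function $f_t$ is $\mathcal F_{t+m}$-measurable and supported in $J$. Apply Lemma 1 again, now to $f_t(x+e)\mathbf 1_{\{\|f_t\|_\infty\le B\}}$. We get

$$\sum_tf_t(u_t)=\sum_{t'}(t'-m)_+H_2(u_{t'})+O(L^2B\sqrt{Nh}).$$

A third application bounds the sum on the right by $N^2|H_0|+CL^2N\ell^s\sqrt{Nh}$. The total is $O(\mathcal E(\ell))$. The pairs with $t\ge t'+m$ are handled by exchanging the two variables.

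*Close pairs.* Let $t'=t+j$, with $|j|<m$ and $j\ne0,1$. A nonzero term requires

$$x_t\in2J,\qquad|x_{t+j}-P(x_t)|\le C\ell.\tag{8}$$

If $j\ge2$, write $x_t=\psi(y)$, where $\psi$ is an inverse branch of $z^j$. On $2J$ we have $0<P'\le z'+Ch$. Hence $y-P(\psi(y))$ has derivative between $1-(1+Ch)/\lambda\geq c$ and 1. If $j\le-1$, write $y=x_t$ and $x_{t+j}=\psi(y)$. Then $P(y)-\psi(y)$ has derivative in $[c,C]$.

In both cases, (8) confines $y$, for each branch, to a bounded number of intervals of length $C\ell$. By bounded distortion, the earlier of the two states lies in a set of measure $C\ell$, made of polynomially many intervals. Lemma 1, with a larger $A$, bounds the number of visits to this set. Summing over $j$ gives $CL^3(N\ell+1)\le C\mathcal E(\ell)$. This proves (6).

**Selection.** Let $P_0\in\mathcal P$ be the Taylor polynomial of $z$ at $\xi$, with the coordinates defining $\mathcal P$ rounded towards zero. Then $P_0'(\xi)\le z'(\xi)$, and $|P_0-z|\le Ch^s$ on $J$.

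By Lemma 1, $n_0=\sum_tw_0(u_t)\ge cNh$, and the smallest eigenvalue of $\Gamma$ is at least $cNh$. Moreover $\mathcal E(\ell_1)=o(Nh)$.

Every true pair with $u_t\in J$ satisfies $|u_{t+1}-P_0(u_t)|\le\ell_1$. By (6), $P_0$ is accepted. Thus $\tilde P'(\xi)\le z'(\xi)$, and (6) applies to $\tilde P$. Since $|H|\le1$, at least $n_0/3$ true pairs contribute to the score of $\tilde P$. At each of the corresponding points $u_t$, we have $|\tilde P-P_0|\le C\ell_1$ modulo 1.

Cut $J$ into a large fixed number of equal intervals. By (3), these points meet at least $2s$ of the intervals, so $s$ of the points are $ch$-separated. Since $\tilde P-P_0$ varies by $O(h)$ on $J$, the nearest integer is the same at all of them, and we subtract it. Lagrange interpolation gives $|\tilde P-P_0|\le C\ell_1$ on $J$.

**Correction.** All true pairs with $u_t\in J$ now fall in the linear part of $G_1(\cdot/\ell_2)$. By (6),

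$$Y_k=\sum_{t<N}w_k(u_t)\big[(P_0-\tilde P)(u_t)+\varepsilon_{t+1}+z(x_t)-z(u_t)+O(h^s)\big]+O(\ell_2\mathcal E(\ell_2)).$$

Apply Lemma 1 to $w_k(x+e)[e'+z(x)-z(x+e)]$, truncated to $|e|,|e'|\le\sigma L$. We have

$$w_k(x+e)[z(x)-z(x+e)]=-w_k(x)z'(x)e+O(e^2/h)\mathbf 1_{2J}(x).$$

By symmetry of the noise, the mean is $O(\ell_1^2)$. The noise terms therefore sum to $O(N\ell_1^2+L^2\ell_1\sqrt{Nh})=O(\ell_2\mathcal E(\ell_2))$.

Up to the missing term $t=N$, the polynomial part of $Y$ is $\Gamma$ applied to the coefficients of $P_0-\tilde P$ in the basis $((u-\xi)/h)^k$. Hence

$$|\hat z(\xi)-z(\xi)|\le C\Big[h^s+N\ell_2^{2s}+L^4\ell_2\big(\sqrt{\ell_2/h}+(Nh)^{-1/2}\big)\Big].$$

The right side is $\preceq(\eta^2\max(\eta,1/N))^{s/(2s+1)}+N\eta^{2s}$, which is at most a constant times the stated rate. A union bound over $\xi$ finishes the proof, since $z$ is Lipschitz and the loss is bounded. □

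## C Proof of Theorem 2

Further noise can be added to an unordered sample, so we may take $\sigma=N^{-a}$. Choose $\nu>0$ with $(2s-1)(a+\nu)<1$, and use the notation of Lemmas 2 and 3.

Draw independent stationary orbits of $z_0$ and $z_1$. Write their sorted points in $[0,1)$ as $\mathbf n+b^0$ and $\mathbf n+b^1$. Applying (3) to the arcs from zero to an order statistic, and between two order statistics, gives w.h.p.

$$\|b^i\|_\infty\preceq N^{-1/2},\qquad\operatorname{osc}(b^i)\preceq\sqrt{\ell/N}.\tag{9}$$

Set $g_0=g[b^1]$ and $g_1=g[b^0]$, replacing either by zero if (9) fails for the orbit that defines it. Let $\phi_i=\mathrm{id}+g_i$. Lemma 3 gives $\|g_i\|_{C^s}\preceq(N\ell^{2s-1})^{-1/2}$, a negative power of $N$.

The map $\phi_0$ is independent of the orbit of $z_0$. Given $\phi_0$, the image of this orbit is therefore a stationary orbit of $\phi_0z_0\phi_0^{-1}$. Its points are

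$$\mathbf n+b^0+g_0(\mathbf n+b^0).$$

Replacing the last term by $g_0(\mathbf n)$ changes this vector by $\preceq(N\ell)^{-1/2}$ in Euclidean norm. By (4), Lemma 2 and the identity $\Pi g_0(\mathbf n)=\Pi b^1$, we obtain w.h.p.

$$F\big(\mathbf n+b^0+g_0(\mathbf n+b^0)\big)-F\big(\mathbf n+\Pi(b^0+b^1)\big)\preceq\frac1{\sigma\sqrt{N\ell}}.$$

The right side is at most $(N\ell^3)^{-1/2}$, which is again a negative power of $N$. The subtracted term is symmetric in the two orbits, so it also approximates the probability of the event under the other prior. This proves the total variation claim.

Finally, take $z_0(x)=2x$ and $z_1(x)=2x+1/2$. Their conjugates belong to $\mathcal Z$ and are at distance $1/2-o(1)$. Le Cam's bound applies. □

## D Proof of Theorem 3

### D.1 Assertion (i)

Let $z_0(x)=2x$ and $z_1=\phi z_0\phi^{-1}$, where $\phi(x)=x+ch^sW((x-1/4)/h)$ and $h\le1/8$. For small $c$, the map $z_1$ belongs to $\mathcal Z$. Evaluation at $\phi(1/4)$ gives $\|z_1-z_0\|_\infty\ge2ch^s$.

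Couple the orbits as $y_t$ and $\phi(y_t)$. For $h=1/(4N)$, they coincide with probability at least $1/2$. For $h=(\sigma^2/N)^{1/(2s+1)}$, the Kullback–Leibler divergence of the ordered observations is at most $c^2Nh^{2s+1}/\sigma^2=c^2$. Le Cam's bound, with Pinsker's inequality in the second case, gives both terms. □

### D.2 A family of maps preserving Lebesgue measure

Let $\alpha(y)=\delta W((y-1/2)/h)$, with $h\le1/4$ and $\delta\le ch^s$. For $\theta\in[0,1]$, define

$$\psi_\omega(y)=\frac{y+\omega}2+(-1)^\omega\theta\alpha(y),\qquad y\in[0,1],\quad\omega\in\{0,1\}.$$

For small $c$, these are the inverse branches of a map $z_\theta\in\mathcal Z$, and $1/3\le\psi_\omega'\le2/3$. The map preserves Lebesgue measure because $\psi_0'+\psi_1'=1$. Also $\|z_1-z_0\|_\infty\ge2\delta$.

A stationary orbit can be generated backwards: draw $\omega_t$ with probability $\psi'_{\omega_t}(x_{t+1})$, using an independent uniform variable, and set $x_t=\psi_{\omega_t}(x_{t+1})$. If two chains use the same uniform variables, their mean distance contracts at each step by the factor $2/3+\|\alpha''\|_\infty\le3/4$.

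Let $m=\lceil C_0L\rceil$. We call an error *negligible* if its $L^1$ norm is $O(N^{-A})$, with $A$ as large as we wish when $C_0$ is large.

For each $t$, restart a copy of the chain at time $t+m+1$ from a fresh uniform point, keeping the same uniform variables and noise. Retain its state at time $t+1$ and its next $m$ backward steps. This *restarted copy* has the same law as the original piece. It has the same symbols $\omega$ outside an event of negligible probability, and its states differ negligibly. Two families of copies whose indices are at least $2m$ apart are independent.

### D.3 Assertion (ii)

Take $\ell=\sigma N^{-\nu}$, $h=N^{-\nu}\ell^{3/(2s+1)}$ and $\delta=ch^s$. Here $\nu>0$ is small enough that $h\ge\sigma$ and $N\ell\ge1$. Let $f$ be the indicator of an event concerning $I_N$. We prove, uniformly in $f$ and $\theta$, that

$$|\partial_\theta\mathbb E_\theta f|\le Cm^{3/2}\delta h^{1/2}\ell^{-3/2}+o(1)=o(1).\tag{10}$$

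Le Cam's bound then gives $R_N\ge c\delta$, and the assertion follows since $\nu$ is arbitrarily small.

The method is to subtract from the score a statistic that is orthogonal, up to a negligible error, to every such $f$.

**The score.** Call $(\omega_t,u_t)$ a *letter*, with $u_t$ now real-valued. The joint density of $x_{N+1}$ and the $N$ letters is

$$p_\theta=\prod_{t\le N}\psi'_{\omega_t}(x_{t+1})\,\gamma_\sigma(u_t-x_t),$$

where $\gamma_\sigma$ is the noise density. For a word $\mathbf w$ of consecutive letters ending at time $t$, let $k(\mathbf w|y)$ be its density given $x_{t+1}=y$. If its last symbol is $\omega$, put $v(\mathbf w,y)=(-1)^\omega\alpha(y)/\psi_\omega'(y)$. Then

$$\int v(\mathbf w,y)k(\mathbf w|y)\,d\mathbf w=\alpha(y)-\alpha(y)=0.\tag{11}$$

We can write $k=\psi_\omega'\cdot(\Phi\circ\psi_\omega)$, where $\Phi$ does not involve the branch used at step $t$. Differentiating with respect to the parameter of that branch alone gives $\partial_y(vk)$. Hence

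$$\partial_\theta\mathbb E_\theta f=\mathbb E\Big[f\sum_tS_t\Big],\qquad S_t=\frac{\partial_y(vk)}k\Big|_{y=x_{t+1}},$$

where the word consists of all the letters up to $t$. Keeping only the last $m$ letters changes $S_t$ negligibly, by contraction. For $t\ge m$, let $Z_t$ consist of these $m$ letters and the state $x_{t+1}$.

After rescaling by $h$, the branches are contractions with bounded derivatives of every order. By induction on $q\ge1$, the $q$-th derivative of a composition of $j$ branches is $O((2/3)^jh^{1-q})$.

Put $\zeta=1+\sum_{j<t}(2/3)^j|\varepsilon_{t-j}|/\sigma$. It is independent of the orbit and has bounded exponential moments of every order. Since $h\ge\sigma$, we get $|\partial_y^q\log k|\le C_q\zeta\sigma^{-q}$ within distance $\sigma$ of the true state $y$. Thus, for $|y'-y|\le\sigma$,

$$\frac{k(\mathbf w|y')}{k(\mathbf w|y)}\le e^{C\zeta},\qquad\frac{|\partial_y^q(vk)(\mathbf w,y')|}{k(\mathbf w|y)}\le C_q\delta\sigma^{-q}e^{C\zeta}.\tag{12}$$

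In particular, $\mathbb E|S_t|\le C\delta/\sigma$.

**Exchanging two segments.** Let $\varphi$ be a smooth kernel rescaled to $[-\ell,\ell]$, with integral one and vanishing moments of orders $1,\dots,r-1$. Take $r\geq3/\nu$. For three word–state pairs $Z^i=(\mathbf w_i,y_i)$, with indices modulo 3, define

$$\kappa(Z^1,Z^2,Z^3)=-\sum_{i=1}^3v(\mathbf w_i,y_i)\,\partial_{y_i}\big[\varphi(y_i-y_{i+1})\varphi(y_i-y_{i+2})\big],$$

$$\mathcal K=\kappa\big((\mathbf w_1,y_2),(\mathbf w_2,y_3),(\mathbf w_3,y_1)\big)\prod_{i=1}^3\frac{k(\mathbf w_i|y_{i+1})}{k(\mathbf w_i|y_i)}-\kappa(Z^1,Z^2,Z^3).$$

The function $\kappa$ is symmetric, and $\mathcal K$ is cyclically symmetric. Call $\mathbf t=(t_1,t_2,t_3)$ *admissible* if $t_1$, $t_2-t_1$ and $t_3-t_2$ are at least $2m$, and $t_3\le N$. We claim that

$$\mathbb E\Big[f\sum_{\mathbf t\text{ admissible}}\mathcal K(Z_{t_1},Z_{t_2},Z_{t_3})\Big]\quad\text{is negligible}.\tag{13}$$

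Cut the letters after $t_1,t_2,t_3$ and exchange the two middle segments, keeping $x_{N+1}$ fixed. Such moves are used in [11] to shuffle strings while preserving subword counts. The exchange $\tau$ preserves $f$ and the reference measure. It moves the cuts to $\mathbf t^*=(t_1,t_1+t_3-t_2,t_3)$, and $\mathbf t\mapsto\mathbf t^*$ is an involution of the admissible triples. Writing $\kappa_{\mathbf t}$ for $\kappa$ evaluated at the cuts, we have exactly

$$\mathbb E[f\kappa_{\mathbf t^*}]=\mathbb E\Big[f\,(\kappa_{\mathbf t^*}\circ\tau)\,\frac{p_\theta\circ\tau}{p_\theta}\Big].$$

After the exchange, $\mathbf w_i$ is followed by a state within $(2/3)^{2m}$ of $y_{i+1}$. The states of the letters outside these three words change by at most $(2/3)^m$. So $p_\theta\circ\tau/p_\theta$ equals the product in $\mathcal K$, multiplied by

$$\exp\Big(O\big(N(2/3)^m\sigma^{-2}(1+\max_t|\varepsilon_t|)\big)\Big).$$

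The function $\kappa$ has a polynomially bounded Lipschitz constant in the states. All the terms vanish unless the $y_i$ lie within $3\ell$ of one another, where (12) controls the product. The errors are therefore negligible, and summing over $\mathbf t$ gives (13).

**Hoeffding decomposition.** Replace the $Z_t$ in (13) by their restarted copies. The error is negligible. Indeed, for fixed symbols and noise, $\mathcal K$ and its derivatives in the states are bounded by $N^C\exp(C\sum_i\zeta_i)$, where $\zeta_i$ is the value of $\zeta$ at the $i$-th cut. The three arguments of each term are now independent.

We compute the first projection of $\mathcal K$. By (11), only the terms in which $v$ is attached to $\mathbf w_1$ survive. Since $\int\varphi=1$ and $\int\varphi'=0$, an integration by parts gives

$$\tilde S(\mathbf w,y):=\mathbb E[\mathcal K\mid Z^1=(\mathbf w,y)]=\frac1{k(\mathbf w|y)}\int\partial_y(vk)(\mathbf w,y')\,\varphi(y'-y)\,dy'.$$

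This projection is centred, by (11). By the vanishing moments and (12), it differs from $S_t$ by at most $C\delta\sigma^{-1}N^{-\nu r}$ in $L^1$, plus a negligible error.

The kernel $\mathcal K$ is supported where the three states lie within $2\ell$ of one another and within $Ch$ of $1/2$. Also $|\kappa|\le C\delta\ell^{-3}$. By (12) and the Cauchy–Schwarz inequality,

$$\mathbb E\mathcal K^2\le C\delta^2h\ell^{-4},\qquad\mathbb E\big[\mathbb E[\mathcal K|Z^1,Z^2]^2\big]\le C\delta^2h\ell^{-3}.$$

Each $t\ge2m$ belongs to $N^2/2+O(mN)$ admissible triples. Therefore

$$\frac2{N^2}\sum_{\mathbf t}\mathcal K=\sum_{t\ge2m}\big(1+O(m/N)\big)\tilde S(Z_t)+\mathcal R,$$

where $\mathcal R$ collects the degenerate components of orders two and three.

Two such components of the same order are uncorrelated unless every index of one is within $2m$ of an index of the other. Each is thus correlated with at most $Cm^3$ others. There are at most $N^2$ pairs, with weights $O(N^{-1})$, and at most $N^3$ triples, with weights $O(N^{-2})$. Since $N\ell\ge1$,

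$$\mathbb E\mathcal R^2\le Cm^3\delta^2h\big(\ell^{-3}+N^{-1}\ell^{-4}\big)\le Cm^3\delta^2h\ell^{-3}.$$

The first $2m$ scores and the weights $O(m/N)$ contribute at most $Cm\delta/\sigma\le Cm\delta h^{1/2}\ell^{-3/2}$ in $L^1$. Together with (13), this proves (10). □

### D.4 Assertion (iii)

Here $a\le a_*\le3/20<1/6$. Use the notation of Lemmas 2 and 3, with $\nu$ small. Take the maps $z_0,z_1$ of D.2, with $h=1/4$ and $\delta=N^{1-\nu}\ell^{2s}$. The range of $a$ ensures that $N^{-1/4}\le\delta\le N^{-\nu}\ell$.

We use random conjugacies to make up the difference between the covariances of the two sorted orbits.

**Linearisation.** Let $\chi_n$ equal 1 on $[0,(n-1)/N]$, equal 0 on $[n/N,1]$, and be linear in between. Define $X(x)\in\mathbb R^N$ by

$$X_n(x)=\frac1N\Big(\int_0^1\chi_n-\chi_n(x)\Big).$$

Its Euclidean norm satisfies $|X|\le N^{-1/2}$. Let $\mathbf n+b$ be the sorted orbit. Applying (3) between $n/N$ and $n/N+b_n$, and using (9), gives w.h.p.

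$$\Big\|b-\sum_tX(x_t)\Big\|_\infty\preceq N^{-3/4}.\tag{14}$$

Let $X^t$ be $X$ evaluated at the restarted copy of $x_t$. The sum $\beta=\sum_tX^t$ differs negligibly from the sum in (14). Denote its covariance under $z_i$ by $\mathcal C_i$.

**Comparison of the covariances.** For $v\in\mathbb R^N$, put $V=N\langle v,X\rangle$. Then $\int V=0$ and $\|V'\|_2^2=N|v|^2$.

The transfer operators $\mathcal L_\theta f=\sum_\omega\psi_\omega'\cdot(f\circ\psi_\omega)$ are contractions of $L^2[0,1]$. They satisfy

$$\|(\mathcal L_0f)'\|_2\le\|f'\|_2,\qquad\|(\mathcal L_1-\mathcal L_0)f\|_2\le C\delta(\|f\|_2+\|f'\|_2).$$

By telescoping, the two covariances $\int V\mathcal L_i^jV$ at lag $j$ differ by at most $Cj\delta\|V\|_2\|V'\|_2$. Lags beyond $m$ are negligible by (2). With $\Lambda=Cm^2\delta/\ell\le1$, it follows that

$$|\langle(\mathcal C_1-\mathcal C_0)v,v\rangle|\le\Lambda\Big(\frac{\|V\|_2^2}N+\ell^2|v|^2\Big)=:\langle\Sigma_1v,v\rangle.$$

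Put $\Sigma_0=\Sigma_1+\mathcal C_1-\mathcal C_0$. Then $0\le\Sigma_0\le2\Sigma_1$ and

$$\mathcal C_0+\Sigma_0=\mathcal C_1+\Sigma_1.\tag{15}$$

**The priors.** Draw $M_i\sim\mathcal N(0,\Sigma_i)$ independently of the orbit.

If $v$ is a row of $\Pi$, then $\|V\|_2\le C$ and $|v|^2\le C/(N\ell)$. If $v$ is the difference of two rows at cyclic distance at most $3N\ell$, then $V$ is bounded and is constant outside an arc of length $C\ell$. In that case $\|V\|_2^2\le C\ell$. Gaussian tail bounds therefore give, w.h.p.,

$$\|\Pi M_i\|_\infty\preceq N^{-1/2},\qquad\operatorname{osc}(\Pi M_i)\preceq\sqrt{\delta/N}.$$

Set $g_i=g[\Pi M_i]$ on this event and $g_i=0$ otherwise. By Lemma 3,

$$\|g_i\|_\infty\preceq N^{-1/2},\qquad\|g_i'\|_\infty\preceq(N\ell)^{-1/2},\qquad\|g_i\|_{C^s}\preceq N^{-\nu/2}.$$

The $i$-th prior is the law of the conjugate of $z_i$ by $\mathrm{id}+g_i$. Both priors are supported in $\mathcal Z$. Their supports are at distance at least $\delta$, because $\|g_i\|_\infty=o(\delta)$.

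By (4) and (14), the probability of our event under the $i$-th prior is

$$\mathbb EF\big(\mathbf n+\beta+g_i(\mathbf n)\big)+O(L^CN^{-1/4}/\sigma).$$

The error tends to zero.

**Gaussian replacement.** We replace $\beta$ by an independent $\Xi_i\sim\mathcal N(0,\mathcal C_i)$, using the standard interpolation for locally dependent sums [17]. Given $g_i$, put

$$Y=\mathbf n+g_i(\mathbf n)+\sqrt\tau\,\beta+\sqrt{1-\tau}\,\Xi_i,\qquad0<\tau<1.$$

Gaussian integration by parts gives

$$2\frac d{d\tau}\mathbb EF(Y)=\sum_t\Big\{\tau^{-1/2}\,\mathbb E[DF(Y)X^t]-\sum_{|t'-t|<2m}\big\langle\mathbb ED^2F(Y),\mathbb E[X^t\otimes X^{t'}]\big\rangle\Big\}.$$

Let $Y'$ and $Y''$ be $Y$ without the summands at distance less than $2m$ and $4m$ from $t$, respectively. Expand $DF(Y)$ to first order at $Y'$. The constant term contributes zero, since $X^t$ is centred and independent of $Y'$. In the Hessians, replace the arguments by $Y''$, which is independent of every $X^t\otimes X^{t'}$ involved. The main terms then cancel.

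By (4), each brace is $O(m^2\sigma^{-3}N^{-3/2})$. The total error is $O(m^2N^{3a-1/2})=o(1)$.

Finally, $\|\Xi_i\|_\infty\preceq N^{-1/2}$ w.h.p., since the diagonal entries of $\mathcal C_i$ are $O(m/N)$. Lemma 2 replaces $\Xi_i+g_i(\mathbf n)$ by its projection at a cost $\preceq N^{-1/2}/(\sigma\ell)$, a negative power of $N$. The probability of the event is therefore

$$\mathbb EF\big(\mathbf n+\Pi(\Xi_i+M_i)\big)+o(1).$$

By (15), the main term does not depend on $i$. Le Cam's bound gives $R_N\ge c\delta$. Since $\nu$ is arbitrarily small, the assertion follows. □
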